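# Sharp Limits of Quasiconvex Subdifferential Calculus

Claude

*Autonomous unpublished manuscript*

**Abstract.** We measure how far from exact the calculus of a subdifferential of quasiconvex functions must be. We consider Lipschitzian functions at non-stationary points of finite dimensional spaces. We allow any homotone subdifferential which commutes with positive multiples and linear isomorphisms, and whose values are nonempty closed convex subsets of the Greenberg-Pierskalla subdifferential. Under explicit qualification conditions, some such subdifferential obeys, in dimensions at most $d$, the composition rule up to a factor $a\ge1$ and the rule for performance functions up to a factor $b\ge1$ if and only if $ab\ge d$. For the supremum and the sublevel-convolution of $n$ functions on $\mathbb R^d$, the two factors satisfy $ab\ge (n-1)d+1$. This bound is attained when either rule is exact. Two one-sided rules of Penot and Zălinescu for the incident subdifferential thereby receive converses with optimal constants.

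*Keywords:* centroid, incident derivative, invariant mean, lower subdifferential, performance function, quasiconvex function, sublevel-convolution

*2020 Mathematics Subject Classification:* 26B25, 49J52, 52A40, 90C26

## 1. Introduction

The aim of this paper is to determine how much of the calculus of convex analysis can be retained by a subdifferential of quasiconvex functions which records rates of decrease, and not only normal directions.

The question arises from an asymmetry in the work of Penot and Zălinescu [11]. The lower subdifferential of Plastria [12] has an exact rule for performance functions
$$p(w):=\inf_x F(w,x),$$
but its rule for suprema is only an inclusion ([11], Lemma 3.1, Prop. 3.11, Example 3.13). For the incident subdifferential of [10] the situation is reversed. Under mild assumptions it has an exact rule for suprema ([11], Prop. 5.1). For performance functions and for the sublevel-convolution
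$$(f\diamond g)(w):=\inf_x f(w-x)\vee g(x),$$
only one inclusion is obtained in general ([11], Props. 5.4 and 5.8). One may hope that the missing inclusions hold up to a constant factor, or that another subdifferential does better than both.

We examine this for Lipschitzian quasiconvex functions at non-stationary points, under qualification conditions stated in Section 2. The subdifferential is only required to have three elementary properties, common to the two above (Definition 2.2). Suppose that, in dimensions at most $d$, it loses a factor $a$ in the rule for composition with a linear map and a factor $b$ in the rule for performance functions. We prove that
$$ab\ge d,$$
and that every pair $a,b\ge1$ satisfying this inequality can be achieved. If $a$ and $b$ are instead the losses for the supremum and the sublevel-convolution of $n$ functions on $\mathbb R^d$, then
$$ab\ge (n-1)d+1 .$$
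The incident subdifferential attains this bound with $a=1$, and a new subdifferential attains it with $b=1$. We do not decide whether the intermediate points of this second hyperbola are attained.

The results closest to ours are those of [11] just quoted. For convex functions, the subdifferential of a sublevel-convolution was computed by Seeger and Volle [14]. Later rules for suprema concern the Q-subdifferential [15], the strong subdifferential [9] and normal cones to sublevel sets [6]. Rules for derivatives and regular subgradients of general performance functions are obtained in [2] and [8] under assumptions of calmness type. These works deal with given constructions, and we know of no earlier quantitative bound covering a whole class of subdifferentials. Our upper estimates replace a varying decision by a multiple of one central point. This device is known in two-stage robust optimization ([3], [4]).

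Section 2 sets out the rules and states the two theorems. It also shows that the qualification condition for performance functions cannot be dropped. Section 3 proves the lower bounds, using functions whose sublevel sets vary periodically with the logarithm of the level. Section 4 contains the converse rules for the incident subdifferential. The remaining extremal subdifferentials are constructed in Section 5.

## 2. Calculus rules with losses

Except in Proposition 4.1, all spaces are nonzero finite dimensional normed spaces. We write $\mathbb P:=\,]0,\infty[$, $B_X$ for the closed unit ball of $X$, and $L^t$ for the transpose of a linear map $L$. For $S\subset X$ we set
$$S^\ominus:=\{x^*\in X^*\mid \langle x^*,v\rangle\le-1\ \ \forall v\in S\}.$$
This set is closed, convex and stable under multiplication by numbers $\ge1$.

Subdifferentials are taken at the origin, which is omitted from the notation. Let $\mathcal Q(X)$ be the class of Lipschitzian quasiconvex functions $f:X\to\mathbb R$ with $f(0)=0$ which are *non-stationary*, in the sense that the incident derivative
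$$f^i(v)=\limsup_{t\searrow0}f(tv)/t$$
is negative for some $v$. For such $f$ and for $t>0$ we put
$$K_t(f):=t^{-1}[f\le -t],\qquad T_f:=\operatorname{cl}\big(\mathbb P[f<0]\big),$$
and we denote by $N_f$ the cone of linear forms which are nonpositive on $T_f$.

The set $[f<0]$ is open and convex, with $0$ on its boundary. Hence the sets $r^{-1}[f<0]$ increase to $\operatorname{int}T_f$ as $r\searrow0$, and $N_f\neq\{0\}$. If $\lambda$ is a Lipschitz constant of $f$, then
$$K_t(f)+\lambda^{-1}B_X\subset T_f\qquad\forall t>0. \tag{2.1}$$

**Lemma 2.1.** *Let $f\in\mathcal Q(X)$, let $E\subset X$ be bounded and let $C\subset\operatorname{int}T_f$ be compact. Then $(K_t(f)\cap E)+C\subset K_t(f)$ for all small $t>0$.*

*Proof.* Take a compact neighborhood $C'\subset\operatorname{int}T_f$ of $C$, and $r>0$ with $rC'\subset[f<0]$. For small $t$ we have $t<r$, $rC'\subset[f\le-t]$ and $C+(t/r)E\subset C'$. Then, for $v\in K_t(f)\cap E$ and $c\in C$,
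$$t(v+c)=\Big(1-\frac tr\Big)tv+\frac tr\cdot r\Big(c+\frac tr v\Big)\in[f\le-t].\qquad\square$$

Let $C^i_f$ be the set of vectors which belong to $K_t(f)$ for all small $t$. It is convex and lies between $[f^i<-1]$ and $[f^i\le-1]$, so it is nonempty. Lemma 2.1 gives
$$C^i_f+\operatorname{int}T_f\subset C^i_f,\qquad\text{hence}\qquad \mathbb P\operatorname{int}C^i_f=\operatorname{int}T_f. \tag{2.2}$$
In particular $f^i$ is negative on $[f<0]$.

The Greenberg-Pierskalla subdifferential $\partial^*f$ of [7] consists of the linear forms which are negative on $[f<0]$. The lower subdifferential $\partial^<f$ consists of those which are majorized by $f$ on $[f<0]$. The incident subdifferential is $\partial^{\prec i}f:=\partial^<(f^i)$. Thus
$$\partial^*f=N_f\setminus\{0\},\qquad \partial^<f=\Big(\bigcup_{t>0}K_t(f)\Big)^\ominus,\qquad \partial^{\prec i}f=(C^i_f)^\ominus .$$
By (2.1) and (2.2), $\emptyset\ne\partial^<f\subset\partial^{\prec i}f\subset\partial^*f$.

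**Definition 2.2.** A *slope subdifferential* on a class of spaces assigns a set $\partial f\subset X^*$ to each $f\in\mathcal Q(X)$, for $X$ in the class, in such a way that:

- (A1) $\partial f$ is a nonempty closed convex set contained in $\partial^*f$;
- (A2) $\partial f\subset\partial g$ whenever $f\le g$;
- (A3) $\partial(\lambda f\circ U)=\lambda U^t(\partial f)$ for every $\lambda>0$ and every linear isomorphism $U$.

Both $\partial^<$ and $\partial^{\prec i}$ are slope subdifferentials. Condition (A1) excludes the cones $\partial^*f$ and $N_f$, on which a positive factor has no effect.

We consider four operations, each with a qualification condition.

*Composition.* Let $g\in\mathcal Q(Y)$ and let $L:X\to Y$ be linear, with
$$L(X)\cap[g<0]\ne\emptyset. \tag{2.3}$$
Then $g\circ L\in\mathcal Q(X)$ by (2.2), and $K_t(g\circ L)=L^{-1}K_t(g)$.

*Performance function.* Let $F\in\mathcal Q(Z)$ and let $\pi:Z\to W$ be linear and onto, with
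$$T_F\cap\ker\pi=\{0\}. \tag{2.4}$$
Set $(\pi F)(w):=\inf\{F(z)\mid\pi z=w\}$. This function is quasiconvex and vanishes at $0$. Using a linear right inverse of $\pi$, one writes it as an infimum of equi-Lipschitzian functions, so it is Lipschitzian. By (2.4) there is $\gamma>0$ with $\|z\|\le \gamma\|\pi z\|$ on $T_F$, so the infimum is attained whenever it is negative. Therefore
$$K_t(\pi F)=\pi K_t(F), \tag{2.5}$$
and $\pi F\in\mathcal Q(W)$.

*Supremum and sublevel-convolution.* For $f_1,\dots,f_n\in\mathcal Q(X)$ let $M(x_1,\dots,x_n):=\max_jf_j(x_j)$. Then $M\in\mathcal Q(X^n)$, $K_t(M)=\prod_jK_t(f_j)$ and $T_M=\prod_jT_{f_j}$. With $\Delta x:=(x,\dots,x)$ and $\Sigma(x_1,\dots,x_n):=\sum_jx_j$ we have
$$f_1\vee\dots\vee f_n=M\circ\Delta,\qquad f_1\diamond\dots\diamond f_n=\Sigma M .$$
Conditions (2.3) and (2.4) become, respectively,
$$\bigcap_j[f_j<0]\neq\emptyset, \tag{2.6}$$
$$v_j\in T_{f_j}\ (1\le j\le n),\quad \sum_jv_j=0\quad\Longrightarrow\quad v_1=\dots=v_n=0. \tag{2.7}$$
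Extending the notation of [11], we put
$$\partial f_1\diamond\dots\diamond\partial f_n:=\bigcup\Big\{\bigcap_j\lambda_j\partial f_j\ \Big|\ \lambda_j\ge0,\ \sum_j\lambda_j=1\Big\},\qquad 0\cdot\partial f_j:=N_{f_j}.$$

For $a,b\ge1$, the rules to be studied are the following.

- (C$_a$) $\ a\,\partial(g\circ L)\subset L^t(\partial g)$ whenever (2.3) holds.
- (P$_b$) $\ b\,(\pi^t)^{-1}(\partial F)\subset\partial(\pi F)$ whenever (2.4) holds.
- (M$_a$) $\ a\,\partial(f_1\vee\dots\vee f_n)\subset\overline{\operatorname{co}}\bigcup_j\partial f_j$ whenever (2.6) holds.
- (S$_b$) $\ b\,(\partial f_1\diamond\dots\diamond\partial f_n)\subset\partial(f_1\diamond\dots\diamond f_n)$ whenever (2.7) holds.

The *reverse inclusion* of a rule is the opposite inclusion, without any factor. Reverse inclusions are not assumed in the lower bounds.

**Theorem 2.3.** *Let $d\ge1$ and $a,b\ge1$. There is a slope subdifferential on the spaces of dimension at most $d$ satisfying (C$_a$) and (P$_b$) if and only if $ab\ge d$. In that case it can be chosen so that both reverse inclusions hold and $\partial^<f\subset\partial f\subset\partial^{\prec i}f$ for all $f$.*

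**Theorem 2.4.** *Let $d\ge1$, $n\ge2$ and $\nu:=(n-1)d+1$. If a slope subdifferential on $\mathbb R^d$ satisfies (M$_a$) and (S$_b$) for $n$ functions, then $ab\ge\nu$. The pair $(a,b)=(1,\nu)$ is achieved by $\partial^{\prec i}$, and the pair $(\nu,1)$ by the slope subdifferential $\partial^m$ of Section 5. Both satisfy the reverse inclusions.*

In particular, no slope subdifferential satisfies either pair of rules with factors independent of the dimension.

The rule for performance functions in [11], Lemma 3.1, needs no qualification. The next result explains why we impose (2.4).

**Proposition 2.5.** *Let $\partial$ be a slope subdifferential on the spaces of dimension at most $2$ which satisfies (C$_a$) for some $a$. Then there is no $b$ for which the inclusion in (P$_b$) holds whenever $F\in\mathcal Q(Z)$ and $\pi F\in\mathcal Q(W)$.*

*Proof.* For $R\ge1$ put $\varphi(w):=\min(0,\max(w,-1))$, $\psi(x):=\max(1-x,1/R)$ and
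$$F(w,x):=\varphi\big(w/\psi(x)\big)\vee\varphi(|x|-2).$$
For $0<t\le1$ the set $[F\le-t]$ is given by $w\le-t\psi(x)$ and $|x|\le2-t$, so $F$ is quasiconvex. It is locally Lipschitzian, and outside $[-3,0]\times[-2,2]$ it coincides locally with $0$ or with $\varphi(|x|-2)$. So it is Lipschitzian. Moreover
$$F(w,0)=\varphi(w),\qquad\inf_xF(w,x)=\varphi(Rw),\qquad\partial^*F=\mathbb P\times\{0\}.$$
Let $\mu:=\min\partial\varphi>0$. By (C$_a$) and (A1), $(a\mu,0)\in\partial F$. The unqualified rule would give $ab\mu\in R\,\partial\varphi$, whence $ab\ge R$. But $R$ is arbitrary. $\square$

## 3. Lower bounds for the losses

In this section $\partial$ is a slope subdifferential. All the test functions will be nonpositive. For two such functions, $f\le g$ if and only if $K_t(g)\subset K_t(f)$ for every $t>0$.

Fix $\eta>0$. A *profile* is a function $u:\mathbb R\to\mathbb P$ such that $\log u$ is bounded and Lipschitzian with constant $1/(2\eta)$. Translates, positive multiples, finite sums and finite maxima of profiles are profiles. Any finitely many positive periodic Lipschitzian functions are profiles once $\eta$ is small enough.

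For a profile $u$, the map $\psi_u(t):=t\,u(\eta\log t)$ has derivative between $\frac12\inf u$ and $\frac32\sup u$ almost everywhere. It is therefore an increasing bi-Lipschitzian bijection of $\mathbb P$. Put $\varphi_u(r):=-\psi_u^{-1}(-r)$ for $r<0$ and $\varphi_u(r):=0$ for $r\ge0$. When $u$ is $d$-periodic, define
$$F_u(x):=\max_{1\le i\le d}\varphi_{u(\cdot-i)}(x_i),\qquad x\in\mathbb R^d .$$
Then $F_u\in\mathcal Q(\mathbb R^d)$ and $T_{F_u}=-\mathbb R^d_+$. Writing $s:=\eta\log t$ from now on, we have
$$K_t(F_u)=\{x\mid x_i\le-u(s-i),\ 1\le i\le d\}. \tag{3.1}$$
We also use the $1$-periodic profiles
$$u^\vee:=\max_{1\le i\le d}u(\cdot-i),\qquad u^+:=\sum_{i=1}^du(\cdot-i).$$
Finally, let $e:=(1,\dots,1)$, let $e^*$ be the form $x\mapsto\bar x:=\frac1d\sum_ix_i$, and set
$$\alpha(u):=\sup\{1/\langle x^*,e\rangle\mid x^*\in\partial F_u\}.$$

**Lemma 3.1.** *The functional $\alpha$ on $d$-periodic profiles is finite, positive, nondecreasing, positively homogeneous and translation invariant. Moreover $e^*/\alpha(u)\in\partial F_u$.*

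*Proof.* Monotonicity follows from (3.1) and (A2). Homogeneity follows from (A3), since $F_{cu}(x)=F_u(x/c)$.

By (A3), the function $x\mapsto\lambda F_u(x/\lambda)$ has the same subdifferential as $F_u$. By (3.1), this function is $F_{u(\cdot-\eta\log\lambda)}$. So $\partial F_u$ is unchanged when $u$ is translated.

Translating $u$ by $1$ permutes the variables of $F_u$ cyclically. Hence, by (A3), $\partial F_u$ is invariant under cyclic permutations. Being convex, it contains $\langle x^*,e\rangle e^*$ whenever it contains $x^*$. Since it is a nonempty closed set contained in $\mathbb R_+^d\setminus\{0\}$, the remaining assertions follow. $\square$

*Proof of necessity in Theorem 2.3.* We may suppose $d\ge2$. Let $\beta$ be the functional of Lemma 3.1 in dimension one, so that $1/\beta(w)=\min\partial\varphi_w$ for each $1$-periodic profile $w$.

Let $u$ be a $d$-periodic profile, and let $Lr:=re$ and $\pi x:=\sum_ix_i$. Conditions (2.3) and (2.4) hold for $F_u$, and
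$$F_u\circ L=\varphi_{u^\vee},\qquad\pi F_u=\varphi_{u^+}.$$
By (C$_a$), some $x^*\in\partial F_u$ satisfies $\langle x^*,e\rangle=a/\beta(u^\vee)$. Thus $\beta(u^\vee)\le a\,\alpha(u)$. Since $\pi^t$ maps $1/(d\alpha(u))$ to $e^*/\alpha(u)\in\partial F_u$, rule (P$_b$) gives $d\,\alpha(u)\le b\,\beta(u^+)$. Therefore
$$d\,\beta(u^\vee)\le ab\,\beta(u^+). \tag{3.2}$$

One would like to take $u^+$ close to $u^\vee$. By continuity this is impossible at the points where the largest translate changes. We get around this by iterating (3.2), with these points placed differently at each step.

Let $R\ge1$ be an integer. For $r=1,\dots,R$ put
$$I_r:=\Big[\frac rR,\frac rR+1\Big]+d\mathbb Z,\qquad\chi_r(s):=\max\Big(\frac1{dR},\ 1-3R\operatorname{dist}(s,I_r)\Big).$$
Then $\chi_r^\vee=1$ and $\chi_r^+\le d$. Moreover $\chi_r^+(s)\le1+1/R$ unless $\operatorname{dist}(s,\frac rR+\mathbb Z)<\frac1{3R}$. For a given $s$, this exception occurs for at most one $r$. So the functions $w_0:=1$ and $w_r:=w_{r-1}\chi_r^+$ satisfy
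$$w_R\le d(1+1/R)^R\le3d .$$

Choose $\eta$ so that all the functions $u_r:=w_{r-1}\chi_r$ are profiles. Since $w_{r-1}$ is $1$-periodic, $u_r^\vee=w_{r-1}$ and $u_r^+=w_r$. Applying (3.2) $R$ times, we obtain
$$\Big(\frac d{ab}\Big)^R\beta(1)\le\beta(w_R)\le3d\,\beta(1).$$
Thus $(d/(ab))^R\le3d$ for every $R$, which forces $ab\ge d$. $\square$

The lower bound in Theorem 2.4 rests on two further inequalities for $\alpha$. To get them, we stretch one test function so that its sublevel sets are close to half-lines in the supremum and close to half-spaces in the convolution.

**Lemma 3.2.** *Suppose (M$_a$) and (S$_b$) hold for $n$ functions on $\mathbb R^d$. Let $u_1,\dots,u_{n-1}$ be $d$-periodic profiles and let $w$ be a $1$-periodic profile. Then*
$$\alpha(w\vee u_1^\vee\vee\dots\vee u_{n-1}^\vee)\le a\max\big(\alpha(w),\alpha(u_1),\dots,\alpha(u_{n-1})\big), \tag{3.3}$$
$$\alpha(w)+d\sum_j\alpha(u_j)\le b\,\alpha\Big(w+\sum_ju_j^+\Big). \tag{3.4}$$

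*Proof.* For $\kappa>0$ let $U_\kappa x:=\bar xe+\kappa(x-\bar xe)$ and $G_{w,\kappa}:=F_w\circ U_\kappa$. The function $\delta(x):=\max_ix_i-\bar x$ is nonnegative and sublinear, and
$$K_t(G_{w,\kappa})=\{x\mid\bar x+\kappa\delta(x)\le-w(s)\}.$$
The isomorphism $U_\kappa$ satisfies $U_\kappa e=e$ and $U_\kappa^te^*=e^*$. So (A3) and Lemma 3.1 give
$$e^*/\alpha(w)\in\partial G_{w,\kappa},\qquad\langle x^*,e\rangle\ge1/\alpha(w)\quad\forall x^*\in\partial G_{w,\kappa}. \tag{3.5}$$

To prove (3.3), take $\kappa>1$ and set
$$\omega:=w\vee u_1^\vee\vee\dots\vee u_{n-1}^\vee,\qquad h:=G_{w,\kappa}\vee F_{u_1}\vee\dots\vee F_{u_{n-1}}.$$
All $n$ functions are negative at $-e$, so (2.6) holds. Let $x\in K_t(h)$. Then $\bar x\le-w(s)$ and $\delta(x)\le-\bar x/\kappa$. For all $i$ and $j$ it follows that
$$(1+d/\kappa)\bar x\le\bar x-(d-1)\delta(x)\le x_i\le-u_j(s-i).$$
Hence $(1+d/\kappa)\bar x\le-\omega(s)$, and
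$$\max_ix_i\le(1-1/\kappa)\bar x\le-\theta\omega(s),\qquad\text{where }\theta:=\frac{\kappa-1}{\kappa+d}.$$
This shows that $F_{\theta\omega}\le h$, so $e^*/(\theta\alpha(\omega))\in\partial h$. Apply (M$_a$) and evaluate at $e$, using (3.5). We find that $\theta\alpha(\omega)$ is at most the right side of (3.3). Now let $\kappa\to\infty$.

To prove (3.4), set instead
$$\omega:=w+\sum_ju_j^+,\qquad h:=G_{w/d,\kappa}\diamond F_{u_1}\diamond\dots\diamond F_{u_{n-1}},\qquad S:=\frac{\alpha(w)}d+\sum_j\alpha(u_j).$$
Condition (2.7) holds, because $e^*$ is negative at all nonzero points of the $n$ cones involved. Rule (S$_b$), with the weights $\alpha(w)/(dS)$ and $\alpha(u_j)/S$, gives $be^*/S\in\partial h$.

Let $y(s)$ be the vector with coordinates $\sum_ju_j(s-i)$. It is bounded in $s$, and $-y(s)\in\sum_jK_t(F_{u_j})$. Given $\theta>1$, choose $\kappa$ so small that $\kappa\delta(y(s))\le(\theta-1)\omega(s)/d$ for all $s$. If $x\in K_t(G_{\theta\omega/d,\kappa})$, then $z:=x+y(s)$ satisfies
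$$\bar z+\kappa\delta(z)\le-\frac{\theta\omega(s)}d+\frac{\omega(s)-w(s)}d+\kappa\delta(y(s))\le-\frac{w(s)}d .$$
So $x=z-y(s)\in K_t(h)$. Thus $h\le G_{\theta\omega/d,\kappa}$, and (A2) and (3.5) give $S\le b\theta\alpha(\omega)/d$. Now let $\theta\searrow1$. $\square$

*Proof of the inequality in Theorem 2.4.* Let $R\ge1$ be an integer, let $H:=4nR+4$ and let $\Lambda(s):=\max(0,1-|s|)$. For integers $j\ge0$ put
$$\tau_j(s):=\sum_{l=1}^j\Lambda(Hs-l).$$
Thus $\tau_0=0$, while for $j\ge1$ the function $\tau_j$ is a trapezoid, equal to $1$ on $[1/H,j/H]$ and supported by $[0,(j+1)/H]$. Suitable translates of $\tau_j$ and $\tau_l$ have sum $\tau_{j+l}$. For $j,l\ge1$, other suitable translates have maximum $\tau_{j+l-1}$.

For $0\le j<H$ and $\varepsilon\ge\nu^{-R}$ define
$$u_{j,\varepsilon}:=\varepsilon+\sum_{z\in d\mathbb Z}\tau_j(\cdot-z),\qquad w_{j,\varepsilon}:=\varepsilon+\sum_{z\in\mathbb Z}\tau_j(\cdot-z).$$
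These are all profiles if $\eta:=\nu^{-R}/(2H)$. They are nondecreasing in $j$, and $u_{j,\varepsilon}^\vee=w_{j,\varepsilon}$, $u_{j,\varepsilon}^+=w_{j,d\varepsilon}$. We claim that
$$\nu\,\alpha(w_{k,\varepsilon})\le ab\,\alpha(w_{k+2n,\nu\varepsilon})\qquad\text{when }1\le k<H-2n. \tag{3.6}$$

Write $A_j:=\alpha(u_{j,\varepsilon})$, $B_l:=\alpha(w_{l,\varepsilon})$ and $c:=B_k/a$. By monotonicity, $B_0\le A_j$ for all $j$. Suppose that $j\ge1$, $l\ge 0$ and $l+(n-1)(j-1)\ge k$. Then the maximum of $w_{l,\varepsilon}$ and of $n-1$ suitable translates of $w_{j,\varepsilon}$ majorizes $w_{k,\varepsilon}$. By (3.3) and translation invariance,
$$l+(n-1)(j-1)\ge k\quad\Longrightarrow\quad\max(A_j,B_l)\ge c. \tag{3.7}$$

Taking $l=0$ shows that $A_{k+1}\ge c$. Let $j$ be the least positive integer with $A_j\ge c$. We choose $l$ as follows.

- If $j=1$, take $l:=k$. Then $B_l\ge c$.
- If $j\ge2$, take $l:=\max(0,k-(n-1)(j-2))$. Applied to $j-1$ and $l$, (3.7) gives $B_l\ge c$. Since $B_0\le A_{j-1}<c$, we have $l>0$.

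In both cases $A_j\ge c$, $B_l\ge c$ and $l+(n-1)j\le k+2n$. The sum of $w_{l,\varepsilon}$ and of $n-1$ suitable translates of $u_{j,\varepsilon}^+$ equals $w_{l+(n-1)j,\nu\varepsilon}$. So (3.4) yields
$$\nu c\le B_l+(n-1)dA_j\le b\,\alpha(w_{k+2n,\nu\varepsilon}),$$
which is (3.6).

Now start from $k:=H/2+1$ and $\varepsilon:=\nu^{-R}$. The maximum of $w_{k,\varepsilon}$ and of its translate by $1/2$ is at least $1$. Taking every $u_j$ in (3.3) equal to this translate, we get $\alpha(1)\le a\,\alpha(w_{k,\varepsilon})$. After $R$ applications of (3.6) we reach the profile $w_{H-1,1}$, which is at most $2$. Hence
$$\Big(\frac\nu{ab}\Big)^R\le2a .$$
Since $R$ is arbitrary, $ab\ge\nu$. $\square$

## 4. The incident subdifferential

The upper estimates use two classical facts. The first is the theorem of Minkowski and Radon ([5], §34). Let $P$ be a nonempty compact convex set of dimension at most $k$, and let $c$ be its centroid in its affine hull. Then $c-P\subset k(P-c)$, that is,
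$$(k+1)c-P\subset kP. \tag{4.1}$$

The second concerns support functions ([13], Th. 16.3 applied to an indicator function). If $C\subset Y$ is convex and $L(X)$ meets $\operatorname{int}C$, then
$$\sigma_{L^{-1}C}(x^*)=\min\{\sigma_C(y^*)\mid L^ty^*=x^*\},\qquad\text{hence}\qquad(L^{-1}C)^\ominus=L^t(C^\ominus). \tag{4.2}$$
Here $\min\emptyset=\infty$.

The following converse of [11], Prop. 5.4, needs no continuity assumption, so we state it in the notation of that paper. For a general function finite at $x$, the incident derivative is
$$f^i(x,v):=\sup_{\varepsilon>0}\ \limsup_{t\searrow0}\ \inf_{\|v'-v\|<\varepsilon}\frac{f(x+tv')-f(x)}t .$$
The set $\partial^{\prec i}f(x)$ consists of the continuous linear forms majorized by $f^i(x,\cdot)$ wherever the latter is negative.

**Proposition 4.1.** *Let $W$ be any normed space, let $X$ have finite dimension $k$, and let $F:W\times X\to\overline{\mathbb R}$ be quasiconvex. Let $p(w):=\inf_xF(w,x)$, and let $z_0=(w_0,x_0)$ satisfy $p(w_0)=F(z_0)\in\mathbb R$. Suppose that the closure $T$ of $\mathbb P([F<F(z_0)]-z_0)$ contains no vector $(0,x)$ with $x\neq0$. Put $q(w):=\inf_xF^i(z_0,(w,x))$. Then*
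$$p^i(w_0,w)\le q(w)\le\frac{p^i(w_0,w)}{k+1}\qquad\text{whenever }p^i(w_0,w)<0. \tag{4.3}$$
*Consequently, $(w^*,0)\in\partial^{\prec i}F(z_0)$ implies $(k+1)w^*\in\partial^{\prec i}p(w_0)$.*

*Proof.* We may suppose $z_0=0$ and $F(0)=0$. Put $K_t:=t^{-1}[F\le-t]$, a convex subset of $T$. The first inequality in (4.3) is part of [11], Lemma 5.5. For the second, by homogeneity, it suffices to show that $p^i(0,w)<-1$ implies $q((k+1)w)\le-1$.

Fix such a $w$ and let $P:=T\cap(\{w\}\times X)$. For any sequence $t_j\searrow0$ there are points $z_j=(w_j,x_j)\in K_{t_j}$, for large $j$, with $w_j\to w$. The sequence $(x_j)$ is bounded. Otherwise a subsequence of $z_j/\|x_j\|$ would converge to some $(0,x)\in T$ with $x\ne0$. So, along a subsequence, $z_j\to z\in P$.

In particular $P$ is nonempty, and the same argument shows that it is bounded. Its centroid $c$ does not depend on $(t_j)$. By (4.1), $(k+1)c-z\in T$.

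Given $\varepsilon>0$, choose $\lambda>0$ and $y\in[F<0]$ with $\|z+\lambda y-(k+1)c\|<\varepsilon$. For large $j$ we have $y/t_j\in K_{t_j}$ and $\lambda t_j\le1$. By convexity,
$$(1-\lambda t_j)z_j+\lambda y\in K_{t_j},$$
and these points tend to $z+\lambda y$. Hence $\operatorname{dist}((k+1)c,K_{t_j})\to0$ along the subsequence. Since $(t_j)$ was arbitrary, $\operatorname{dist}((k+1)c,K_t)\to0$ as $t\searrow0$. Therefore $F^i(0,(k+1)c)\le-1$, and $q((k+1)w)\le-1$.

Finally, let $(w^*,0)\in\partial^{\prec i}F(0)$ and $p^i(0,w)<0$. Then $q(w)<0$, so $\langle w^*,w\rangle\le q(w)\le p^i(0,w)/(k+1)$. $\square$

**Example 4.2.** The factor $k+1$ is already needed when $W=\mathbb R$. Let $d=k+1\ge2$ and $\pi x:=\sum_ix_i$. With the notation of Section 3, take
$$u:=\varepsilon+\sum_{z\in d\mathbb Z}\Lambda(\cdot-z).$$
Then $\max u=1+\varepsilon$, while $u^+$ is the constant $1+d\varepsilon$. By (3.1),
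$$(\pi^t)^{-1}(\partial^{\prec i}F_u)=\Big[\frac1{d(1+\varepsilon)},\infty\Big[,\qquad\partial^{\prec i}(\pi F_u)=\Big[\frac1{1+d\varepsilon},\infty\Big[ .$$
The ratio of the endpoints tends to $d$ as $\varepsilon\searrow0$. By Theorem 2.3, no slope subdifferential satisfying (C$_1$) has a smaller factor.

To pass to suprema and convolutions we need a product formula, analogous to [11], Prop. 5.3.

**Lemma 4.3.** *Let $f_1,\dots,f_n\in\mathcal Q(X)$, and let $C_j$ be convex sets with $C^i_{f_j}\subset C_j\subset\overline{\operatorname{co}}\bigcup_tK_t(f_j)$. Put $\partial f_j:=C_j^\ominus$ and $D:=(\prod_jC_j)^\ominus$. Then*
$$\Delta^t(D)=\operatorname{co}\bigcup_j\partial f_j,\qquad(\Sigma^t)^{-1}(D)=\partial f_1\diamond\dots\diamond\partial f_n .$$

*Proof.* The support function $\sigma_j$ of $C_j$ equals $\infty$ outside $N_{f_j}$, by (2.2). It is finite and negative on $N_{f_j}\setminus\{0\}$, by (2.1). The set $D$ is given by $\sum_j\sigma_j(x_j^*)\le-1$. So it contains $\prod_j\lambda_j\partial f_j$ for all weights $\lambda_j\ge0$ with sum $1$.

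Conversely, let $(x_j^*)\in D$ and take $\lambda_j:=\sigma_j(x_j^*)/\sum_l\sigma_l(x_l^*)$. If $\lambda_j>0$ then $x_j^*/\lambda_j\in\partial f_j$, and if $\lambda_j=0$ then $x_j^*=0$. Both formulas follow, since $\Delta^t$ is the sum map and $\Sigma^t$ is the diagonal map. $\square$

**Corollary 4.4.** *The incident subdifferential satisfies (C$_1$) and (M$_1$). It satisfies (P$_{k+1}$) when $\dim\ker\pi\le k$, and (S$_\nu$) for $n$ functions on $\mathbb R^d$. All four reverse inclusions hold.*

*Proof.* We have $C^i_{g\circ L}=L^{-1}C^i_g$. By (2.2) and (2.3), formula (4.2) applies and gives $\partial^{\prec i}(g\circ L)=L^t(\partial^{\prec i}g)$.

Rule (P$_{k+1}$) follows from Proposition 4.1, after identifying $Z$ with $W\times\ker\pi$. Its reverse inclusion holds because $\pi C^i_F\subset C^i_{\pi F}$.

Since $C^i_M=\prod_jC^i_{f_j}$ and $\dim\ker\Sigma=\nu-1$, the other assertions follow from Lemma 4.3. $\square$

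The rule (M$_1$) recovered here is due to Penot and Zălinescu ([11], Prop. 5.1). The rule (S$_\nu$) is the converse of their Prop. 5.8 (ii).

## 5. Subdifferentials associated to a mean

Fix a positive linear functional $\mathbf m$ on the bounded functions $\mathbb P\to\mathbb R$ such that:

- $\mathbf m(1)=1$;
- $\mathbf m$ vanishes on the functions which vanish near $0$;
- $\mathbf m$ is invariant under the dilations $t\mapsto\lambda t$.

Such a Banach mean exists. Indeed, the positive functionals with the first two properties form a nonempty weak$^*$ compact convex set. The dilations act on it as commuting continuous affine maps, so the Markov-Kakutani theorem provides a common fixed point.

We apply $\mathbf m$ coordinatewise to bounded families of vectors $v=(v_t)_{t>0}$. By separation, $\mathbf m(v)$ lies in every closed convex set which contains $v_t$ for all small $t$.

A *descent family* for $f\in\mathcal Q(X)$ is a bounded family $(v_t)$ with $v_t\in K_t(f)$ for all small $t$. It is *radial* if it lies in a single half-line $\mathbb Px$. Define
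$$C^m_f:=\{\mathbf m(v)\mid v\text{ is a descent family for }f\},\qquad\partial^mf:=(C^m_f)^\ominus .$$
Define $C^r_f$ and $\partial^rf$ in the same way, using only radial families. The convex set $C^m_f$ is an analogue of the Aumann integral [1] of the sets $K_t(f)$.

Constant families give $C^i_f$. With (2.1), this shows that
$$C^i_f\subset C^r_f\subset C^m_f\subset\overline{\operatorname{co}}\bigcup_tK_t(f)\subset\operatorname{int}T_f,$$
and so
$$\partial^<f\subset\partial^mf\subset\partial^rf\subset\partial^{\prec i}f. \tag{5.1}$$
Hence $\partial^m$ and $\partial^r$ satisfy (A1). Property (A2) is immediate. Property (A3) follows from $K_t(\lambda f\circ U)=\lambda^{-1}U^{-1}K_{t/\lambda}(f)$ and the invariance of $\mathbf m$. So both are slope subdifferentials.

The map $L$ sends descent families for $g\circ L$ to descent families for $g$. Likewise $\pi$ sends those for $F$ to those for $\pi F$. Both maps preserve radial families. Therefore $\partial^m$ and $\partial^r$ satisfy the reverse inclusions
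$$L^t(\partial g)\subset\partial(g\circ L),\qquad\partial(\pi F)\subset(\pi^t)^{-1}(\partial F). \tag{5.2}$$

**Proposition 5.1.** *The subdifferential $\partial^m$ satisfies (P$_1$). It satisfies (C$_{k+1}$) when $L(X)$ has codimension at most $k$ in $Y$.*

*Proof.* By (2.5) and the inequality $\|z\|\le \gamma\|\pi z\|$ on $T_F$, each descent family for $\pi F$ lifts, for small $t$, to a descent family for $F$. Thus $C^m_{\pi F}=\pi C^m_F$, which gives (P$_1$).

Now let $x^*\in\partial^m(g\circ L)$. Put $T:=T_g$ and
$$P:=\{y^*\in N_g\mid L^ty^*=x^*\}.$$
By (2.3), $L(X)$ meets $v+\operatorname{int}T$ for every $v\in Y$. So (4.2) gives
$$\sup\{\langle x^*,x\rangle\mid Lx\in v+\operatorname{int}T\}=\min_{y^*\in P}\langle y^*,v\rangle. \tag{5.3}$$
For $v=0$ the left side is nonpositive, because $x^*\in\partial^*(g\circ L)$. Hence $P\ne\emptyset$. All elements of $P$ take the same value at a given point of $L(X)\cap\operatorname{int}T$, so $P$ is compact. Its dimension is at most $\dim\ker L^t\le k$. Let $y_0^*$ be its centroid. We shall show that $(k+1)y_0^*\in\partial^mg$, which proves the rule.

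By (4.1), $(k+1)y_0^*-P\subset N_g$. So for $v\in T$ the right side of (5.3) is at least $(k+1)\langle y_0^*,v\rangle$. Given $\varepsilon>0$, each $v\in T$ therefore admits some $x\in X$ with
$$Lx-v\in\operatorname{int}T,\qquad\langle x^*,x\rangle>(k+1)\langle y_0^*,v\rangle-\varepsilon. \tag{5.4}$$
The same $x$ serves for all points of a compact neighborhood of $v$.

Let $(v_t)$ be a descent family for $g$. For small $t$ it stays in a compact subset of $T$, which is covered by finitely many of these neighborhoods. We obtain a family $(x_t)$ with finitely many values such that, for small $t$, the pair $(x_t,v_t)$ satisfies (5.4) and $Lx_t-v_t$ stays in a compact subset of $\operatorname{int}T$. By Lemma 2.1, $Lx_t\in K_t(g)$ for small $t$. So $(x_t)$ is a descent family for $g\circ L$, and
$$-1\ge\langle x^*,\mathbf m(x)\rangle\ge(k+1)\langle y_0^*,\mathbf m(v)\rangle-\varepsilon .$$
Since $\varepsilon$ and $(v_t)$ are arbitrary, $(k+1)y_0^*\in\partial^mg$. $\square$

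*End of the proof of Theorem 2.4.* The assertions about $\partial^{\prec i}$ are contained in Corollary 4.4. For $\partial^m$, observe that $C^m_M=\prod_jC^m_{f_j}$ and that $\Delta(\mathbb R^d)$ has codimension $\nu-1$. Proposition 5.1, relation (5.2) and Lemma 4.3 then give (M$_\nu$), (S$_1$) and their reverse inclusions. $\square$

The radial subdifferential has the other exact rule, and it stays within a bounded factor of $\partial^m$.

**Proposition 5.2.** *The subdifferential $\partial^r$ satisfies (C$_1$). Moreover $c\,\partial^rf\subset\partial^mf$ for every $f\in\mathcal Q(X)$ and every $c\ge\dim X$.*

*Proof.* A vector $x$ lies in $C^r_f$ if and only if there is a bounded positive family $(\rho_t)$ with $\mathbf m(\rho)=1$ and $\rho_tx\in K_t(f)$ for small $t$. Hence $C^r_{g\circ L}=L^{-1}C^r_g$. In view of (2.2) and (4.2), rule (C$_1$) will follow once the sets $C^r_f$ are shown to be convex.

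Let $x,x'\in C^r_f$, with associated families $\rho,\rho'$. Let $z:=\theta x+(1-\theta)x'$ with $0<\theta<1$, and put
$$h_t:=\Big(\frac\theta{\rho_t}+\frac{1-\theta}{\rho'_t}\Big)^{-1}\le\theta\rho_t+(1-\theta)\rho'_t .$$
The point $h_tz$ is a convex combination of $\rho_tx$ and $\rho'_tx'$. So $(h_tz)$ is a descent family, and $\mathbf m(h)\le1$. If $\mathbf m(h)<1$, Lemma 2.1 allows us to add to this family the constant vector $(1-\mathbf m(h))z\in\operatorname{int}T_f$. In either case $z\in C^r_f$.

For the second assertion, let $x^*\in\partial^rf$ and $x\in C^m_f$. Define $L:\mathbb R\to X$ by $Lr:=rx$. Condition (2.3) holds, since $x\in\operatorname{int}T_f$. On the real line every descent family lies in one half-line for small $t$, so $\partial^r=\partial^m$ there. By (5.2),
$$\langle x^*,x\rangle=L^tx^*\in\partial^m(f\circ L).$$
Proposition 5.1 provides $y^*\in\partial^mf$ with
$$(\dim X)\langle x^*,x\rangle=\langle y^*,x\rangle\le-1 .$$
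As $x$ is arbitrary in $C^m_f$, we get $cx^*\in\partial^mf$. $\square$

*Proof of sufficiency in Theorem 2.3.* Let $a,b\ge1$ with $ab\ge d$. On the spaces of dimension at most $d$, set
$$\partial f:=\partial^rf\cap b^{-1}\partial^mf. \tag{5.5}$$
By (5.1) and Proposition 5.2,
$$b\,\partial f\subset\partial^mf\subset\partial f,\qquad a\,\partial^rf\subset\partial f\subset\partial^rf .$$
So $\partial f$ lies between $\partial^<f$ and $\partial^{\prec i}f$. Properties (A1)–(A3) and the inclusions (5.2) pass from $\partial^r$ and $\partial^m$ to $\partial$. Finally,
$$a\,\partial(g\circ L)\subset a\,\partial^r(g\circ L)=L^t(a\,\partial^rg)\subset L^t(\partial g),$$
$$b\,(\pi^t)^{-1}(\partial F)\subset(\pi^t)^{-1}(\partial^mF)=\partial^m(\pi F)\subset\partial(\pi F).\qquad\square$$

**Remark 5.3.** For $1\le b\le d$, the subdifferential (5.5) comes within a factor $2$ of the bound in Theorem 2.4. It satisfies (S$_b$), because $\partial^m$ satisfies (S$_1$).

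For the supremum, let $x\in\bigcap_jC^r_{f_j}$, with associated families $\rho^j$. These are bounded away from $0$ for small $t$, as the $f_j$ are Lipschitzian. By Lemma 2.1, $(\sum_j\rho^j_t)x$ is a descent family for $f_1\vee\dots\vee f_n$, and its mean is $nx$. With (4.2) and Lemma 4.3, this shows that $\partial^r$ satisfies (M$_n$). Since $(d/b)\partial^rf\subset\partial f$, the subdifferential (5.5) satisfies (M$_{nd/b}$).

The product of the two factors is $nd<2\nu$. We have not determined whether the product $\nu$ can be reached when both $a$ and $b$ exceed $1$.
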